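\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\II}{\mathbb I}
\newcommand{\FF}{\mathbb F}

\title{Rate $\frac13$ Index Coding: The Limits of Forbidden and Feasible Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lalitha and Krishnan gave a necessary condition for rate $\frac13$ index coding, obtained by stitching small configurations together, and a sufficient condition based on Xtype-2 alignment sets. We determine limits on both, with converses that hold for all codes, linear or not. First, for every $L\ge2$ we construct arbitrarily large unicast problems of capacity at most $\frac1L$ in which no chain of deductions, each involving at most $n/L^{\kappa}$ of the $n$ messages, rules out a scalar linear code of rate $\frac13$. Here $\kappa$ is an absolute constant. With stitching formalized as such a chain, this answers their question on finitely many basic substructures in the negative. Second, their sufficient condition requires each message to lie in at most two Xtype-2 sets. If its other two hypotheses are kept and $d\ge2$ sets are allowed, we show that the best rate guarantee is exactly $\frac1{d+1}$. Scalar linear codes over large fields achieve it. Finally, these two hypotheses guarantee no positive rate even for problems that pass, over all large fields, every local test of a given width.
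\end{abstract}

\section{Introduction}
In index coding \cite{BiK,BBJK}, a source broadcasts to receivers that already know some of its messages, and tries to meet their demands with as few transmissions as possible. Whether rate $\frac12$ is achievable can be decided in polynomial time by following chains of messages that are forced to align \cite{BKL,Jaf}. At rate $\frac13$, the scalar linear problem over a fixed finite field is NP-hard \cite{Pee}.

A structural approach to rate $\frac13$ was begun in \cite{PrL} and developed by Lalitha and Krishnan in \cite{LaK}. They identified small configurations that must occupy two dimensions, and showed how to stitch these into large ones. They asked whether finitely many such basic substructures, through their maximally connected versions, account for rate $\frac13$ feasibility. They also gave a sufficient condition, which restricts how certain stitched sets, called Xtype-2 sets, may intersect.

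This paper asks how far these two conditions can be improved. The contributions are listed below.
\begin{itemize}
\item \textit{Local tests miss arbitrarily small capacity:} We define tests that examine at most $k$ precoding vectors at a time, for any number of steps. These include stitching from any finite list of configurations. For each $L\ge2$ we construct $n$-message unicast problems of capacity at most $\frac1L$ that pass all such tests with $k=\lfloor n/L^\kappa\rfloor$, over every field (Theorem \ref{thm:local}, Section \ref{sec:nec}). This is optimal apart from the absolute constant $\kappa$.
\item \textit{The exact cost of overlapping Xtype-2 sets:} We keep the other hypotheses of \cite{LaK} and let each message lie in up to $d\ge2$ Xtype-2 sets. Rate $\frac1{d+1}$ is then achievable over large fields, and no higher rate can be guaranteed, even with nonlinear codes (Theorem \ref{thm:overlap}, Section \ref{sec:suff}). Thus, passing from two sets to three lowers the guarantee from $\frac13$ to exactly $\frac14$.
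\item \textit{Local tests cannot replace the overlap hypothesis:} For each $L\ge2$ there are problems of capacity at most $\frac1L$ that satisfy the other hypotheses of \cite{LaK} and pass, over all large fields, every test with $k$ up to a constant fraction of $n$ (Theorem \ref{thm:both}). The fraction and the field size depend on $L$.
\end{itemize}

The closest earlier results concern colouring. Erd\H{o}s \cite{Erd} found graphs of large chromatic number whose subgraphs up to linear size are 3-colourable. Atserias and Dalmau \cite{AtD} showed that local consistency of sublinear width cannot tell 3-colourable graphs from graphs of any larger fixed chromatic number. This yields a version of Theorem \ref{thm:local} for scalar codes over one fixed field, since a short code then gives a colouring. It does not bound the capacity, which can equal $\frac13$ when the chromatic number is polynomially large \cite{BKL}. We therefore build problems that have an entropy converse and still leave enough local freedom. To prove that they pass the tests, we follow the sparsity method of \cite{ChS,BSW,AtD}.

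Our converses lie in the linear programming framework of Blasiak, Kleinberg and Lubetzky \cite{BKL}. Other converses beyond the acyclic set bound of \cite{BBJK} come from lexicographic products \cite{BKL2} and generalized alignment chains \cite{LiS}.

\textit{Notations:} We write $[1:m]$ for $\{1,\dots,m\}$, and $\FF$ is a finite field. The span of the precoding vectors of a message set $A$ is $V(A)$. Points and lines of the projective plane over $\FF$ are the one- and two-dimensional subspaces of $\FF^3$. A \textit{pencil} is the set of all lines through a point. Any two pencils share a line.

\section{Review of Index Coding}
A problem $\II$ consists of $n$ messages and a set of receivers. A receiver is a pair $(w,I)$ with $w\notin I$. It demands the message $w$ and knows all messages outside $I\cup\{w\}$. We call $I$ its \textit{interfering set}. A receiver with several demands is treated as several such pairs, and every message is assumed to be demanded. The problem is \textit{unicast} if each message is demanded exactly once.

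A \textit{scalar linear code} of rate $\frac1L$ gives each message $w$ a precoding vector $V_w\in\FF^L$, subject to the \textit{decoding condition} $V_w\notin V(I)$ at each receiver $(w,I)$. If such a code exists, $\II$ is \textit{rate $\frac1L$ feasible}.

In a general code, the messages take values in a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. The source sends an arbitrary function $X$ of them, with values in a finite set $\mathcal X$, and every receiver must decode correctly. The \textit{length} of the code is $\ell=\log|\mathcal X|/\log|\Sigma|$. The \textit{capacity} $C(\II)$ is the supremum of $1/\ell$ over all codes.

Let the message values be independent and uniform, and take logarithms to base $|\Sigma|$. For a message set $A$, put
\[
f(A)=H(X\mid\text{messages outside }A),
\]
and write $f(w\mid A)=f(A\cup\{w\})-f(A)$. For a scalar linear code, $f(A)=\dim V(A)$. The following facts are standard (cf.\ \cite{BKL}).

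\begin{lemma}\label{lem:f}
For any code of length $\ell$, the quantity $f(w\mid A)$ is nonnegative and does not increase when $A$ grows. Every receiver $(w,I)$ has $f(w\mid I)=1$. For all $w,A,B$,
\begin{equation}\label{eq:transfer}
f(w\mid A)\le f(w\mid B)+\sum_{u\in B}f(u\mid A).
\end{equation}
If $A_s\supseteq\{w_1,\dots,w_{s-1}\}$ for each $s$, then
\begin{equation}\label{eq:chain}
\sum_s f(w_s\mid A_s)\le\ell .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $f$ is nondecreasing, with $f(\emptyset)=0$ and $f\le H(X)\le\ell$. It equals the joint entropy of $X$ and the messages outside $A$, minus $n-|A|$, so it is submodular. This gives the first claim. At a receiver, $f(w\mid I)$ is the mutual information between $X$ and $w$ given the side information, which is $1$.

For (\ref{eq:transfer}), bound $f(w\mid A)$ by $f(A\cup B\cup\{w\})-f(A)$, and expand this by adding the elements of $B$ one at a time and $w$ last. For (\ref{eq:chain}), shrink $A_s$ to $\{w_1,\dots,w_{s-1}\}$, after which the sum telescopes.
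\end{IEEEproof}

\section{Prior Results from \cite{LaK}}
We recall the terminology of \cite{Jaf,PrL,LaK}. Two messages are \textit{in conflict} if one interferes at a receiver demanding the other. They are \textit{aligned} if some interfering set contains both.

\begin{definition}[Restriction]
For a message set $U$, the problem $\II_U$ has messages $U$, and a receiver $(w,I\cap U)$ for each receiver $(w,I)$ of $\II$ with $w\in U$. A \textit{restricted internal conflict} of $U$ is a conflict between two messages that are joined by a path of pairs aligned in $\II_U$.
\end{definition}

\begin{definition}[Type-2 and Xtype-2 sets]
A \textit{triangular set} consists of three messages of one interfering set, at least two of them in conflict. Two triangular sets are adjacent if their intersection is a conflicting pair. A \textit{type-2 set} is the union of a connected component of triangular sets. An \textit{Xtype-2 set} is the union of a maximal sequence of type-2 sets in which each set after the first shares a conflicting pair with the union of the earlier ones.
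\end{definition}

A set $A$ is \textit{strictly rate $\frac1L$} if $\dim V(A)=L$ in every scalar linear code of rate $\frac13$. It is \textit{strictly rate $\frac1L$ infeasible} if $\dim V(A)\ne L$ in every such code. The necessary condition of \cite{LaK} consists of repeated use of the following rule.

\begin{theorem}[{\cite[Thm.~3]{LaK}}]\label{thm:stitch}
If $S$ and $S'$ are strictly rate $\frac12$, and $S\cap S'$ is nonempty and strictly rate $1$ infeasible, then $S\cup S'$ is strictly rate $\frac12$. A restricted internal conflict in a strictly rate $\frac12$ set makes $\II$ rate $\frac13$ infeasible.
\end{theorem}

A \textit{contraction} step identifies two aligned messages that are not in conflict. Repeating it until all aligned pairs are in conflict gives a \textit{maximal contraction}. A scalar linear code for a contraction yields one of the same rate for the original problem, by giving identified messages the same vector \cite[Lemma~3]{LaK}.

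\begin{theorem}[{\cite[Thm.~4]{LaK}}]\label{thm:old}
A problem is rate $\frac13$ feasible over large fields if it has a maximal contraction in which
\begin{enumerate}[(a)]
\item no Xtype-2 set has a restricted internal conflict;
\item every message lies in at most two Xtype-2 sets;
\item no conflicting pair lies in two distinct Xtype-2 sets.
\end{enumerate}
\end{theorem}

\section{A Lower Bound for Necessary Conditions}\label{sec:nec}
The question in \cite{LaK} is stated informally. We first define a general class of tests and check that it covers stitching.

\subsection{Local tests}
\begin{definition}[$k$-consistency]
Fix $\FF$. An \textit{assertion} is an arbitrary property of the vectors in $\FF^3$ assigned to some set of messages, called its support. A \textit{derivation of width $k$} is a finite sequence of assertions, each obtained as follows. Choose a \textit{window} $U$ of at most $k$ messages. Then assert anything supported in $U$ that follows from the decoding conditions of $\II_U$ and the earlier assertions supported in $U$. The problem is \textit{$k$-consistent over $\FF$} if no derivation of width $k$ reaches an unsatisfiable assertion.
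\end{definition}

This is local consistency in the sense of constraint satisfaction (see \cite{AtD}). It implies that every restriction to $k$ messages is rate $\frac13$ feasible. It also accounts for deductions that travel arbitrarily far through the problem.

\begin{definition}[Stitching argument]
Fix $\sigma\ge2$. A \textit{basic fact} states that a set is strictly rate $\frac1L$, or strictly rate $\frac1L$ infeasible, in a restriction of $\II$ to at most $\sigma$ messages. A \textit{stitching argument of order $\sigma$} starts from basic facts and applies Theorem \ref{thm:stitch} any number of times. Each intersection is certified by a nonempty subset of at most $\sigma$ messages already shown not to be one-dimensional. The argument ends with two incompatible basic facts, or with a restricted internal conflict in a set shown to be strictly rate $\frac12$.
\end{definition}

Triangular sets and the STIC and SPIC configurations of \cite{LaK} give basic facts with $\sigma=9$, counting the messages at which they interfere. Any finite list of configurations has a finite $\sigma$.

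\begin{lemma}\label{lem:stitch}
A problem with a stitching argument of order $\sigma$ is not $3\sigma$-consistent.
\end{lemma}
\begin{IEEEproof}
In any window the decoding conditions force all vectors to be nonzero. For each set $S$ shown to be strictly rate $\frac12$, we keep an anchor $A\subseteq S$ with $|A|\le\sigma$. We assert that $\dim V(A)=2$ and, separately for each $u\in S$, that $V_u\in V(A)$. For a basic fact take $A=S$.

Suppose $S,S'$ are stitched, with anchors $A,A'$ and certifying subset $Z$. The window $A\cup A'\cup Z$ gives $V(A)=V(Z)=V(A')$. The windows $A\cup A'\cup\{u\}$ then make $A$ an anchor for $S\cup S'$.

If $u,v$ interfere at a receiver of $\II_S$ demanding $w$, the window $A\cup\{u,v,w\}$ shows that $V_u,V_v$ are parallel. Otherwise they would span $V(A)$, which contains $V_w$. Windows of size three carry parallelism along a path, so a restricted internal conflict gives a contradiction. Two incompatible basic facts also fit in one window.
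\end{IEEEproof}

\subsection{A criterion for consistency}
Let $H$ be a simple bipartite graph whose two kinds of vertices are called \textit{rows} and \textit{blocks}. A row \textit{lies in} the blocks adjacent to it. For a set $\mathcal B$ of blocks, let $x(\mathcal B)$ be the sum of their degrees minus the number of rows lying in them. We say that $H$ is \textit{$(K,\eta)$-sparse} if
\[
x(\mathcal B)\le(1+\eta)|\mathcal B|\quad\text{whenever }|\mathcal B|\le K .
\]
An \textit{$h$-fold lift} of a graph replaces each vertex by $h$ copies, and each edge by a perfect matching between the copies of its ends. Lifting preserves degrees and does not decrease girth.

\begin{lemma}\label{lem:sparse}
Let $H_0$ have $T$ blocks, each of degree at most $D$, and let $0<\eta\le1$. Put $\gamma=(45TD)^{-1/\eta}/(6D)$. For every $h$, some $h$-fold lift of $H_0$ is $(\gamma h,\eta)$-sparse.
\end{lemma}
\begin{IEEEproof}
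Choose the matchings independently and uniformly. Fix a set $\mathcal B$ of $s\le\gamma h$ blocks and reveal its at most $Ds$ edges one by one. Then $x(\mathcal B)$ counts the edges ending in a row already seen. Each edge ends in a uniform choice among at least $h-s$ copies of one row of $H_0$, and at most $s$ of those copies have been seen. So a repeat has conditional probability at most $2s/h$.

Put $y=\lceil(1+\eta)s\rceil$ and $z=2eDs/h$, so that $z^\eta\le1/(45TD)$. The probability of at least $y$ repeats is at most $\binom{Ds}{y}(2s/h)^y\le z^{(1+\eta)s}$. Summing over all $\mathcal B$ of size $s$ gives at most
\[
\Big(\frac{eTh}{s}\,z^{1+\eta}\Big)^s=(2e^2TD\,z^\eta)^s\le3^{-s}.
\]
The sum over $s\ge1$ is less than $1$.
\end{IEEEproof}

Now let each row $r$ carry $N$ messages $(r,1),\dots,(r,N)$. Give each message a finite nonempty set of \textit{states}, each of which determines a vector in $\FF^3$. Give each block a \textit{constraint} on the states in its rows.

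\begin{definition}[Flexible system]
For $c\ge2$, this system is \textit{$c$-flexible} if $H$ has no cycle shorter than $2c$ and the following hold.
\begin{itemize}
\item[(F1)] Any states on one row of a block extend to states satisfying that block.
\item[(F2)] Let $r_0,b_1,r_1,\dots,b_c,r_c$ be a path in $H$, or a cycle with $r_0=r_c$. Suppose that, for each $a$, the rows of $b_a$ other than $r_{a-1},r_a$ lie in none of the other $c-1$ blocks. Then any states on $r_0$ and $r_c$ extend to states satisfying $b_1,\dots,b_c$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cons}
Suppose the system is $c$-flexible and $H$ is $(2K,\frac1{6c})$-sparse. Let $\II$ be a problem on its messages in which each decoding condition is implied by the constraints of at most $K$ blocks. Then $\II$ is $k$-consistent for every $k\le K/(4c)$.
\end{lemma}
\begin{IEEEproof}
The \textit{cost} of an assertion is the least number of blocks whose constraints imply it, for all assignments of states. We claim that an assertion on $j$ messages with cost $s\le2K$ has
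\begin{equation}\label{eq:cost}
s\le4cj .
\end{equation}

Let $\mathcal B$ be a set of $s$ blocks implying the assertion. Mark the rows that meet its support. Let $\Gamma$ be the subgraph of $H$ induced by $\mathcal B$, the rows lying in at least two blocks of $\mathcal B$, and the marked rows lying in at least one.

No block $b$ has degree at most one in $\Gamma$. Indeed, by minimality some assignment satisfies $\mathcal B\setminus\{b\}$ and violates the assertion. By (F1) we could satisfy $b$ too, changing only rows outside $\Gamma$. This affects neither the other blocks nor the assertion, a contradiction.

Call a vertex of $\Gamma$ \textit{special} if it is marked or has degree at least three. All other vertices have degree two. Deleting the special vertices therefore leaves paths and cycles. None of these components contains $c$ blocks. Otherwise we could drop $c$ consecutive blocks, violate the assertion, and restore them by (F2), with the same contradiction. By the girth assumption, all the components are paths.

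In $\Gamma$, the number of edges minus the number of rows is $x(\mathcal B)$. Hence
\[
\sum_{v\in\Gamma}(\deg v-2)=2(x(\mathcal B)-s)\le\frac{s}{3c}.
\]
An unmarked special vertex has $\deg v\le3(\deg v-2)$, and a marked one has $\deg v\le3(\deg v-2)+4$. So the total degree $\Delta$ of the special vertices is at most $s/c+4j$. There are at most $\Delta/3$ special blocks. There are at most $\Delta/2$ paths, each with at most $c-1$ blocks. Thus $s\le c\Delta/2\le s/2+2cj$, which proves (\ref{eq:cost}).

We now show by induction that every assertion in a derivation of width $k$ has cost at most $K$. Each premise of a step has cost at most $K$, since a restricted decoding condition follows from the unrestricted one. Conjoin the premises one at a time. Each new conjunction is supported in the window and has cost at most $2K$, hence at most $4ck\le K$ by (\ref{eq:cost}). The conclusion costs no more than the final conjunction.

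An unsatisfiable assertion is equivalent to one with empty support. If it were derived, (\ref{eq:cost}) would give it cost zero. This is impossible, as the state sets are nonempty.
\end{IEEEproof}

\subsection{Consistent problems of small capacity}
The next configuration places half graphs along an ordered incidence structure. A similar device appears in explicit Ramsey graphs \cite{KPR}.

\begin{definition}[Ladder system]
Let $M=\binom N2$. A \textit{ladder} is a block with $M$ ordered rows $r_1,\dots,r_M$ and a \textit{type} $(j,i)$, where $1\le j<i\le N$. Its \textit{left} messages are the $(r_s,j)$, and its \textit{right} messages are the $(r_s,i)$. In a \textit{ladder system}, each row lies in exactly one ladder of each type. The set $P(r,i)$ consists of all messages $(r',j)$ such that $j<i$ and $r'$ precedes $r$ in a ladder of type $(j,i)$.
\end{definition}

\begin{lemma}\label{lem:ladder}
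Consider any problem on the messages of a ladder system with $R$ rows. Every code of length $\ell$ satisfies
\[
\sum_v f(v\mid P(v))\le2R\ell .
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:transfer}), $f((r,i)\mid P(r,i))$ is at most
\[
f\big((r,i)\mid\{(r,j):j<i\}\big)+\sum_{j<i}f\big((r,j)\mid P(r,i)\big).
\]
By (\ref{eq:chain}), the first terms add up to at most $\ell$ in each row. Charge the term $f((r,j)\mid P(r,i))$ to the ladder of type $(j,i)$ through $r$. The set $P(r,i)$ contains all earlier left messages of that ladder, so each ladder is charged at most $\ell$, again by (\ref{eq:chain}). There are $M$ types, each with $R/M$ ladders.
\end{IEEEproof}

\begin{theorem}\label{thm:local}
There is an absolute constant $\kappa$ with the following property. Let $L\ge2$ be an integer and $n$ a positive multiple of $2L^2(2L-1)$. Then there is a unicast problem $\II$ on $n$ messages, with symmetric side information and fewer than $4L^3$ interfering messages per receiver, such that
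\begin{enumerate}
\item $C(\II)\le\frac1L$;
\item $\II$ is $\lfloor n/L^\kappa\rfloor$-consistent over every field.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $N=2L$, so that $n=NMh$ for an integer $h$. Let $H_0$ have rows $1,\dots,M$ and one ladder of each type, containing all the rows in this order. Let $H$ be the $h$-fold lift from Lemma \ref{lem:sparse} with $\eta=\frac1{12}$. With types and orders inherited from $H_0$, it is a ladder system with $R=Mh$ rows.

Form an undirected graph $G$ by joining each message $v$ to all of $P(v)$. Its degrees are at most $(N-1)(M-1)<4L^3$. In $\II$, each message has one receiver, whose interfering set is its neighbourhood in $G$.

Proof of 1): The interfering set of $v$ contains $P(v)$, so $f(v\mid P(v))\ge1$. Lemma \ref{lem:ladder} gives $RN\le2R\ell$, that is, $\ell\ge L$.

Proof of 2): The states are three colours, representing the standard basis vectors of $\FF^3$. The constraint of a ladder is that each right message differs in colour from all left messages in earlier rows. The decoding condition of a message then follows from the $N-1$ ladders in which it is a left or right message.

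We show that the system is 2-flexible. Prescribe the colours $\alpha,\beta$ of the left and right messages in one row of a ladder. Let $z$ be a left or right message in another row. Then at least two colours of $z$ extend to a solution of the ladder:
\begin{itemize}
\item If $\alpha\ne\beta$, colour all left messages $\alpha$ and all right messages $\beta$. The message $z$ may keep its colour or take the third one.
\item If $\alpha=\beta$, give one of the two remaining colours to all other left messages, and the other to all other right messages. Both choices are valid.
\end{itemize}
This proves (F1). In (F2), the ladders $b_1,b_2$ have different types, so they constrain at most one common message $z$ in $r_1$. Each permits two of the three colours for $z$, so some colour suits both.

Let $K=\gamma h/2$, where $\gamma=(45M^2)^{-12}/(6M)$, and let $k=\lfloor K/(8N)\rfloor$. If $k\ge1$, then $K\ge N$, and Lemma \ref{lem:cons} gives $k$-consistency. For $k=0$ there is nothing to prove. Finally, $K/(8N)=\gamma n/(16N^2M)$, and $16N^2M/\gamma$ is at most a fixed power of $L$ for all $L\ge2$.
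\end{IEEEproof}

Taking $n$ large and applying Lemma \ref{lem:stitch} gives the answer to the question of \cite{LaK}.

\begin{corollary}
For all $\sigma,L\ge2$, some unicast problem of capacity at most $\frac1L$ has no stitching argument of order $\sigma$.
\end{corollary}

\begin{remark}
The width in Theorem \ref{thm:local} is optimal up to the value of $\kappa$. A $k$-consistent problem splits into $\lceil n/k\rceil$ restrictions, each with a code of length three. If its capacity is at most $\frac1L$ with $L>3$, it follows that $k<3n/(L-3)$. Since $L$ may grow with $n$, the theorem also gives, for each $0<\epsilon<1$, arbitrarily large $\lfloor n^{1-\epsilon}\rfloor$-consistent problems of capacity $O(n^{-\epsilon/\kappa})$.
\end{remark}

\section{A Tight Extension of the Sufficient Condition}\label{sec:suff}
We now keep hypotheses (a) and (c) of Theorem \ref{thm:old} and relax (b).

\begin{definition}[Admissible problem, overlap]
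A problem is \textit{admissible} if all its aligned pairs are in conflict and it satisfies (a) and (c). Its \textit{overlap} is the largest number of Xtype-2 sets containing one message.
\end{definition}

An admissible problem is its own unique maximal contraction. Theorem \ref{thm:old} covers admissible problems of overlap at most two.

\subsection{Constructing admissible problems}
The usual way to force a low rate is to nest interfering sets, as in an acyclic set of messages. Admissibility rules out such nesting even on four messages. The next configuration is admissible, yet on average it acts as though chosen sets $P_t$ interfered at chosen messages $v_t$.

\begin{definition}[Bundles]
Let the messages be partitioned into \textit{layers}. A \textit{bundle} $B$ is a list $(v_1,P_1),\dots,(v_m,P_m)$ with $m\ge4$. Here the $v_t$ lie in distinct layers, and $P_t$ is a nonempty subset of the layer of $v_t$ with $v_t\notin P_t$. Put $\mathcal W_B=\bigcup_tP_t$. A nonempty family of bundles is \textit{separated} if $\mathcal W_B\cap\mathcal W_{B'}$ is contained in one layer whenever $B\ne B'$. Its \textit{bundle problem} has the following receivers:
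\begin{itemize}
\item[(R1)] $(u,\{v\})$, for all $u,v$ in different layers;
\item[(R2)] $(v_t,\{u_s:s\ne t\})$, for each bundle, each $t$, and each choice of messages $u_s\in P_s$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:bundle}
The bundle problem of a separated family has the following properties.
\begin{enumerate}
\item It is admissible, and its Xtype-2 sets are the sets $\mathcal W_B$.
\item If a bundle has $|P_t|\le p$ for all $t$, then every code of length $\ell$ satisfies
\[
\sum_{t=1}^m f(v_t\mid P_t)\ge m-p\ell .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Proof of 1): Two messages are in conflict exactly when their layers differ. In particular, all aligned pairs are in conflict. As $m\ge4$, the triangular sets are exactly the triples that lie in some $\mathcal W_B$ and meet three layers.

Any two such triples in the same $\mathcal W_B$ are connected. To see this, insert the missing messages of the target triple one at a time. At each step remove the message in the same layer if there is one, and otherwise any message outside the target. By separation, triples from different bundles are never equal or adjacent. So the type-2 sets are the $\mathcal W_B$. No two of them share a conflicting pair. Hence they are also the Xtype-2 sets, and (c) holds.

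If two messages of $\mathcal W_B$ interfere at one receiver, separation shows that it is an (R2) receiver of $B$. Its demand $v_t$ is outside $\mathcal W_B$. So the restriction to $\mathcal W_B$ has no aligned pairs, and (a) holds.

Proof of 2): Choose $u_1,\dots,u_m$ greedily. Having formed $A_t=\{u_1,\dots,u_{t-1}\}$, let $u_t$ maximize $f(u\mid A_t)$ over $u\in P_t$. Put $I_t=\{u_s:s\ne t\}$. Then $(v_t,I_t)$ is a receiver and $A_t\subseteq I_t$. By (\ref{eq:transfer}),
\begin{align*}
1=f(v_t\mid I_t)&\le f(v_t\mid P_t)+\sum_{u\in P_t}f(u\mid I_t)\\
&\le f(v_t\mid P_t)+p\,f(u_t\mid A_t).
\end{align*}
Sum over $t$ and apply (\ref{eq:chain}).
\end{IEEEproof}

\subsection{The best rate guarantee at overlap $d$}
\begin{theorem}\label{thm:overlap}
Let $d\ge2$.
\begin{enumerate}
\item If $\II$ has a maximal contraction that is admissible with overlap at most $d$, then $\II$ is rate $\frac1{d+1}$ feasible over every sufficiently large field.
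\item For every prime $q\ge\max\{d,5\}$, there is an admissible problem $\II$ with overlap $d$ and $(d+1)q^2$ messages such that
\[
C(\II)\le\frac1{d+1}+\frac d{2q}.
\]
\end{enumerate}
Hence the infimum of the capacities of admissible problems with overlap at most $d$ is $\frac1{d+1}$.
\end{theorem}
\begin{IEEEproof}
Proof of 1): It suffices to code for the contraction. Label each message $w$ by the Xtype-2 sets containing it. Add labels used by no other message until its label set $S(w)$ has size $d$. By (c), conflicting messages share at most one label.

We use polynomials with prescribed roots, as is done for MDS codes with support constraints \cite{DSY}. Choose distinct elements $\alpha_i\in\FF$ for the labels, subject to a further condition given below. Let $V_w\in\FF^{d+1}$ be the coefficient vector of
\[
g_w(x)=\prod_{i\in S(w)}(x-\alpha_i).
\]
Consider a receiver $(w,I)$.

\textit{Case 1: $|I|\le1$.} Since $d\ge2$, conflicting messages have different label sets. Their polynomials are distinct and monic of degree $d$, hence independent.

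\textit{Case 2: $|I|\ge2$ and all messages of $I$ share a label $i$.} This covers every $I$ with $|I|\ge3$. Indeed, the messages of $I$ are pairwise in conflict, so its triples are triangular and connected, and $I$ lies in an Xtype-2 set. If $w$ also had label $i$, two messages of $I$ would form a restricted internal conflict, contrary to (a). So all polynomials of $I$ vanish at $\alpha_i$, while $g_w$ does not.

\textit{Case 3: $I=\{u,v\}$ with $S(u)\cap S(v)=\emptyset$.} Suppose $g_w=\lambda g_u+\mu g_v$. If $w$ shares a label $i$ with $u$, evaluation at $\alpha_i$ gives $\mu=0$, contradicting Case 1. The same applies to $v$. Otherwise the three label sets are disjoint. For distinct $i,j\in S(w)$, the relation then forces
\[
g_u(\alpha_i)g_v(\alpha_j)-g_u(\alpha_j)g_v(\alpha_i)=0 .
\]
The left side is a nonzero polynomial in the $\alpha$'s, as one sees by substituting a root of $g_u$ for $\alpha_i$ and a root of $g_v$ for $\alpha_j$. Over any large enough field, we can choose distinct $\alpha$'s at which none of these finitely many polynomials vanishes. All receivers then decode.

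Proof of 2): For each point $a\in\FF_q^2$, take a layer with messages $(a,0),\dots,(a,d)$. Put $P_{a,i}=\{(a,j):j<i\}$. Fix $d$ directions in $\FF_q^2$, numbered $1,\dots,d$. For each affine line with direction $i$, form the bundle of pairs $((a,i),P_{a,i})$, where $a$ runs over the line.

Two lines share at most one point, so the family is separated. By Lemma \ref{lem:bundle}, its bundle problem is admissible. The message $(a,j)$ lies in $d-j$ Xtype-2 sets, so the overlap is $d$.

Sum the inequality of Lemma \ref{lem:bundle}, with $m=q$ and $p=i$, over the $q$ lines of direction $i$. This gives
\[
\sum_a f\big((a,i)\mid P_{a,i}\big)\ge q^2-qi\ell .
\]
The bound also holds for $i=0$, since each message is demanded. Now add over $i=0,\dots,d$ and apply (\ref{eq:chain}) in each layer:
\[
q^2\ell\ge(d+1)q^2-q\ell\,\frac{d(d+1)}2 .
\]
Dividing by $(d+1)q^2\ell$ proves the bound.
\end{IEEEproof}

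\begin{example}
For $d=3$ and $q=19$, we obtain a problem that satisfies (a) and (c), has no message in four Xtype-2 sets, and has capacity at most $\frac{25}{76}<\frac13$. As $q$ grows, the capacity tends to $\frac14$.
\end{example}

\subsection{Admissible problems that pass the local tests}
One might still hope to replace (b) by excluding a list of configurations, or by requiring a local test to pass. Combining ladders with bundles shows that this fails over large fields.

\begin{theorem}\label{thm:both}
For every integer $L\ge2$ there are $\delta>0$ and $q_0$ such that the following holds for infinitely many $n$. Some admissible problem $\II$ on $n$ messages, with overlap less than $14L^3$, satisfies
\begin{enumerate}
\item $C(\II)\le\frac1L$;
\item $\II$ is $\lfloor\delta n\rfloor$-consistent over every field with at least $q_0$ elements.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
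Put $N=3L$, $M=\binom N2$ and $m=N^2M$. Start with rows $(s,t)\in[1:M]\times[1:m]$, and call $s$ the position and $t$ the layer. In each layer, take one ladder of each type, containing its $M$ rows in order of position. For each $i\in[2:N]$ and $s\in[2:M]$, add a \textit{link} of type $i$, which is a block containing the $m$ rows at position $s$.

Let $H_0$ be a finite lift of this graph with girth at least $14$. To obtain one, label the edges by the generators of a free group. Free groups are residually finite, so some finite quotient sends no nontrivial reduced word of length below $14$ to the identity. Use multiplication in that quotient for the matchings. Then let $H$ be an $h$-fold lift of $H_0$ from Lemma \ref{lem:sparse}, with $\eta=\frac1{42}$. Positions, layers and types are inherited, and the ladders of $H$ form a ladder system. If $H$ has $R$ rows, then $n=RN$ is a fixed multiple of $h$.

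A link of type $i$ with rows $r_1,\dots,r_m$ defines the bundle of pairs $(v_t,P(v_t))$, where $v_t=(r_t,i)$. Note that $1\le|P(v_t)|<NM$.

These bundles are separated. Suppose a message $u$ of layer $t$ lies in $\mathcal W_B\cap\mathcal W_{B'}$. Then the two links are joined by a walk of length six, passing through a row, a ladder, the row of $u$, a ladder and a row. All these inner vertices belong to layer $t$. Two such walks in different layers would give a cycle of length at most $12$.

Let $\II$ be the bundle problem, which is admissible by Lemma \ref{lem:bundle}. A message lies in $P(v)$ for at most $(N-1)(M-1)$ messages $v$, and each $v$ serves as a $v_t$ in at most one bundle. So the overlap is less than $NM<14L^3$.

Proof of 1): If $P(v)$ is empty, then $f(v\mid P(v))\ge1$. Every other message serves as a $v_t$ in exactly one bundle. Each bundle contributes at least $m-NM\ell=m(1-\ell/N)$ by Lemma \ref{lem:bundle}. With Lemma \ref{lem:ladder}, we obtain
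\[
RN\Big(1-\frac\ell N\Big)\le\sum_v f(v\mid P(v))\le2R\ell .
\]
Thus $\ell\ge N/3=L$.

Proof of 2): Let $q=|\FF|$. Partition the points of the projective plane into classes $\Pi_1,\dots,\Pi_m$, each meeting every line in at least two points. A uniformly random partition fails with probability at most $m(q^2+q+1)(q+2)(1-1/m)^q$. So a partition exists for all $q\ge q_0$, where $q_0$ depends only on $L$.

A state of a message $v$ in layer $t$ is a point $p(v)\in\Pi_t$ together with a line $\lambda(v)$ not containing it. Its vector is a fixed nonzero vector of $p(v)$. Every point of $\Pi_t$, and every line, occurs in some state. The constraints are as follows.
\begin{itemize}
\item In a ladder, the line of each right message contains the points of all left messages in earlier rows.
\item In a link, the lines $\lambda(v_1),\dots,\lambda(v_m)$ are equal.
\end{itemize}
Thus a block \textit{reads} only one coordinate, point or line, of each message that it constrains.

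The (R1) conditions hold for all states, since the classes are disjoint. An (R2) condition follows from its link and the ladders that define the sets $P(v_s)$. Indeed, these give $p(u_s)\in\lambda(v_s)=\lambda(v_t)$, whereas $p(v_t)\notin\lambda(v_t)$. At most $mN$ blocks are used. Once we show that the system is 7-flexible, Lemma \ref{lem:cons} with $K=\gamma h/2$ will prove 2) for all large $h$.

\textit{Condition (F1).} This is clear for links. For a ladder in layer $t$, let $p$ and $\lambda$ be the point and line that it reads in the prescribed row. Choose $O\in\lambda\cap\Pi_t$ and a line $\Lambda$ through $O$ and $p$. Give the point $O$ to all other left messages, and the line $\Lambda$ to all other right messages.

\textit{Condition (F2).} Consider $r_0,b_1,\dots,b_7,r_7$. Consecutive blocks $b_a,b_{a+1}$ have different types, so they read at most one common message $z_a$ in $r_a$. If some consecutive pair has none, apply (F1) repeatedly from both ends up to that pair. We may therefore assume that $z_1,\dots,z_6$ all exist. In particular, no two consecutive blocks are links.

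Let $b$ be a ladder among $b_2,\dots,b_6$, in layer $t$. Let $z,z'$ be its two shared messages, in either order. We claim that, for any state of $z$, there is a pencil from which $\lambda(z')$ can be chosen freely while satisfying $b$. Choose $O\in\Pi_t$ and a line $\Lambda\ni O$ so that one of them is the coordinate of $z$ read by $b$. Apart from $z'$, give all left messages the point $O$ and all right messages the line $\Lambda$.
\begin{itemize}
\item If $z'$ is a right message, any line through $O$ may be used.
\item If $z'$ is a left message, any point of $\Lambda\cap\Pi_t$ may be used. There are at least two such points, and every line other than $\Lambda$ misses one of them. So $\lambda(z')$ may be any line other than $\Lambda$, and these lines include a pencil.
\end{itemize}

The claim extends to two consecutive blocks among $b_2,\dots,b_6$, traversed in either direction. If the second is a ladder, satisfy the first by (F1) and then apply the claim. If the second is a link, the first is a ladder, and the link passes on the chosen line unchanged.

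Suppose now that $b_4$ reads the line of $z_3$. Satisfy $b_1$, and then $b_7,b_6$, by (F1). From the state of $z_1$, the blocks $b_2,b_3$ permit a pencil of choices for $\lambda(z_3)$. From the state of $z_5$, the blocks $b_5,b_4$ permit another. Choose a line common to both pencils. Take $p(z_3)$ from the solution for $b_2,b_3$, which is harmless since $b_4$ does not read it. All seven blocks are then satisfied. The case where $b_4$ reads the line of $z_4$ is symmetric.

In the remaining case, $b_4$ is a ladder with left messages $z_3,z_4$. Satisfy $b_1,b_2,b_3$ and $b_7,b_6,b_5$ by (F1). Give all right messages of $b_4$ one line through $p(z_3)$ and $p(z_4)$, and give its other left messages the point $p(z_3)$. This proves (F2) and the theorem.
\end{IEEEproof}

\begin{remark}
Some lower bound on the field size is needed in Theorem \ref{thm:both}. If all interfering sets have size at most $s$, an MDS code achieves rate $\frac1{s+1}$. So an admissible problem of capacity at most $\frac1L$ has $L-1$ pairwise conflicting messages in one interfering set. In a rate $\frac13$ code these need distinct points on one line. A single window of size $L$ therefore refutes the problem when $|\FF|+1<L-1$.
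\end{remark}

\end{document}
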